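\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\RS}{\mathrm{RS}}

\title{A Counterexample to Proximity Gaps Near Capacity\\ from Lagrange Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Kambir\'e, based on a sketch of Krachun and Kazanin:
there are Reed--Solomon codes of length $n$, on multiplicative subgroups of prime fields of
size polynomial in $n$, whose proximity gaps fail at distance $\Theta(1/\log n)$ from
capacity. The proof consists of Lagrange interpolation, a root count and one union bound.
Number theory enters only through Linnik's classical bound on the least prime in a
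progression, which supplies the field.
\end{abstract}

\section{Introduction}

Suppose that a line $f+zg$ has many points within distance $\delta$ of a Reed--Solomon code
$\cC$ of length $n$ and dimension $k$. Ben-Sasson, Carmon, Ishai, Kopparty and
Saraf~\cite{BCIKS20} proved that, for $\delta$ below the Johnson bound, the pair $[f,g]$ is
then within distance $\delta$ of the interleaved code $\cC^2$. They conjectured that this
correlated agreement persists as $\delta$ approaches the capacity $1-k/n$. Over prime fields,
polynomially many close points are now known to suffice at each fixed distance from
capacity~\cite{Jer26}. At distances of order $1/\log n$, Kambir\'e~\cite{Kam26} and Krachun,
Kazanin and Hab\"ock~\cite{KKH26} showed that no fixed power of $n$ suffices.

Their counterexample follows \cite[Theorem~7.1]{BCHKS25}. Its close points correspond to sums
of roots of unity, and the main task is to show that many of these sums are distinct modulo
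$p$. For this, \cite{Kam26} bounds resultants, counts the primes dividing them, and compares
the count with a lower bound for the number of primes in a progression, while \cite{KKH26}
proves an additive-combinatorial lemma. Two other known methods avoid such sums. One takes a
random word on the whole domain and controls the overlaps of Hamming
balls~\cite{DG25,CS25}. The other starts from a large list of codewords near one word, finds a
point $\beta$ at which they take many values, and divides by $X-\beta$ to obtain a line for a
smaller code; see \cite[Theorem~1.9]{BCHKS25} and \cite[Theorem~2]{CS25}. (We recall that an
appendix of \cite{KKH26} gives a variant of this last kind, but have not rechecked it.)

We prove the theorem of \cite{Kam26} without sumsets, ball estimates, lists or quotients. The
domain is cut into $s=\Theta(\log n)$ blocks, the fibers of $x\mapsto x^m$. For \emph{any}
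word $f$ that is constant on blocks, and a suitable $r$, a single linear condition makes $f$
agree with a codeword on $r$ given blocks. One scalar $z$ is enough to meet one condition, so
each of the $\binom sr$ choices of blocks gives a close point $f+zg$. When the values of $f$ on
the blocks are random, two choices give the same $z$ with probability $1/p$. Hence every prime
$p\equiv1\pmod n$ above $4^s$ works.

The blocks, the direction $g$ and the root count showing that $g$ is far from the code are
taken from \cite{BCHKS25,Kam26,KKH26}. Random words were used in \cite{DG25,CS25}. Separating
linear forms by a random vector is a standard device, which appears in a related setting in
\cite[Lemma~1]{GYXK26}. What we add is the choice of a word that is random \emph{on the
blocks}, which makes the counting immediate. In exchange, our $f$ is not an explicit monomial
as it is in \cite{Kam26}.

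\section{Statement of the Result and Proof}

The code $\RS[\F_p,\cD,k]$ consists of the evaluations on $\cD$ of the polynomials of degree
less than $k$. We write $\Delta$ for relative Hamming distance. Thus $\Delta([f,g],\cC^2)$ is
the least fraction of positions at which $(f,g)$ differs from a pair of codewords, and it is
at least $\Delta(g,\cC)$. Logarithms are to base $2$. The following statement contains
\cite[Theorem~1]{Kam26}, which concerns $\rho<\frac12$ and infinitely many $n$.

\begin{framed}
\begin{theorem}\label{thm:main}
Fix $C>0$ and $\rho\in(0,1)$. Let $n$ be a sufficiently large power of $2$, and let $k$ be an
integer with $|k-\rho n|\le1$. Then there is a radius
$\delta=(1-\frac kn)-\Theta(\frac1{\log n})$ with the properties below. The implied constants
and the exponent $A$ depend only on $\rho$ and $C$.
\begin{itemize}
\item There is a prime $p\equiv1\pmod n$ with $p<n^A$.
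\item For this prime, let $\cD$ be the subgroup of order $n$ in $\F_p^\times$ and let
$\cC=\RS[\F_p,\cD,k]$. Some pair $f,g\in\F_p^{\cD}$ satisfies
\[
\bigl|\{z\in\F_p:\Delta(f+zg,\cC)\le\delta\}\bigr|\ge n^C
\qquad\text{and}\qquad
\Delta([f,g],\cC^2)>\delta .
\]
\end{itemize}
\end{theorem}
\end{framed}

\noindent\textbf{Setting parameters.}
Let $h(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$ and fix a constant
$K=K(\rho,C)>C/h(\rho)$. We use:
\begin{itemize}
\item the number of blocks $s$, which is the power of $2$ with $K\log n\le s<2K\log n$;
\item the block size $m:=n/s$, which is an integer for large $n$;
\item the number of agreeing blocks $r:=\lceil k/m\rceil+1$, and the radius $\delta:=1-r/s$.
\end{itemize}
By the definition of $r$,
\begin{equation}\label{eq:degree}
(r-2)m<k\le(r-1)m .
\end{equation}
The distance to capacity, $(1-\frac kn)-\delta=\frac{rm-k}{n}$, therefore lies in
$[\frac1s,\frac2s)$ and is $\Theta(1/\log n)$. In particular $r/s\to\rho$. So for large $n$ we
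have $2\le r<s$ and, by Stirling's formula and $Kh(\rho)>C$,
\begin{equation}\label{eq:count}
\binom sr=2^{(h(\rho)+o(1))s}\ge n^C .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We build the line for an arbitrary prime $p\equiv1\pmod n$ with $p>4^s$, and check at the end
that such a prime exists below $n^A$.

\medskip
\noindent\textbf{Constructing the Counterexample.}
The group $\cD$ is cyclic of order $sm$, so $x\mapsto x^m$ maps it $m$-to-one onto its subgroup
$H$ of order $s$. For a function $F\colon H\to\F_p$ to be chosen later, put
\[
f(x):=F(x^m),\qquad g(x):=x^{(r-1)m}\qquad(x\in\cD).
\]

If $\deg Q<k$, then by \eqref{eq:degree} the polynomial $X^{(r-1)m}-Q(X)$ has degree exactly
$(r-1)m$, and so has at most that many roots. Hence, whatever $F$ is,
\[
\Delta([f,g],\cC^2)\ge\Delta(g,\cC)\ge1-\frac{r-1}{s}>\delta .
\]

Now let $S\subset H$ have $r$ elements. Interpolate $F$ on $S$ by a polynomial of degree at
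most $r-1$, and write this polynomial as $R_S(Y)-z_SY^{r-1}$ with $z_S\in\F_p$ and
$\deg R_S\le r-2$. At each of the $rm$ points $x\in\cD$ with $x^m\in S$ we then have
\[
f(x)+z_S\,g(x)=R_S(x^m).
\]
The right side is a codeword, since $R_S(X^m)$ has degree at most $(r-2)m<k$. Therefore
\[
\Delta(f+z_Sg,\cC)\le1-\frac{rm}{n}=\delta .
\]

\medskip
\noindent\textbf{Counting the Number of Scalars.}
Choose $F$ uniformly at random from $\F_p^H$. Lagrange's formula gives
\[
z_S=-\sum_{y\in S}\frac{F(y)}{\prod_{y'\in S\setminus\{y\}}(y-y')} .
\]
Given distinct $r$-subsets $S,T$ of $H$, take $y\in S\setminus T$. The value $F(y)$ has a
nonzero coefficient in $z_S$ and does not occur in $z_T$, so $\Pr[z_S=z_T]=1/p$. There are at
most $4^s<p$ such pairs $S,T$. By the union bound, some $F$ makes all the $z_S$ distinct. For
this $F$, the line has at least $\binom sr$ scalars $z$ with $\Delta(f+zg,\cC)\le\delta$, and
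$\binom sr\ge n^C$ by \eqref{eq:count}.

\medskip
\noindent\textbf{Choosing the Prime.}
We use Linnik's theorem in its original form~\cite{Lin44}; see also \cite[Chapter~18]{IK04}.
\begin{framed}
\noindent There is an absolute constant $L$ such that, for every integer $q\ge2$, some prime
$p\equiv1\pmod q$ satisfies $p\le q^L$.
\end{framed}
\noindent Apply it with $q=4^sn$. The resulting prime satisfies $p\equiv1\pmod n$ and
$p>q>4^s$. Since $4^s<n^{4K}$, it also satisfies $p<n^A$ with $A:=(4K+1)L$.
\end{proof}

\begin{remark}
The specific parameters of \cite{Kam26} are covered as well. There $\rho<\frac12$ is dyadic,
$s=K\log n$, and $K\ge C/(\rho\log\frac1{2\rho})>C/h(\rho)$. The proof in that paper allows
codewords of degree at most $\rho n$, which is the case $k=\rho n+1$ here. Our definitions then
give $r=\rho s+2$ and the same radius $\delta=1-\rho-2/s$. That paper selects a special prime
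$p\equiv1\pmod n$ in $[4^s,8^s]$. The argument above applies to every prime
$p\equiv1\pmod n$ in this interval, so it needs no larger field.
\end{remark}

\end{document}
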